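# On the Exponential Accuracy of Quantized Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a continuous input by a signal that switches between finitely many values is the basis of the QuaSiModO framework of Peitz and Bieker. Their approximation theorem bounds the rounding error by a multiple of the switching step $h$. Uniformly in time, this order is optimal. The objective, however, sees the state only at the sampling instants. We show that, under controllability conditions, the error at fixed sampling instants can be made far smaller, while the first-order bound is kept at all other times. On the equidistant grid, a Lie bracket condition gives convergence of every order. If the nodes are perturbed at random on the scale $h^{3/2}$, independently of system and control, then $C^1$ dynamics with a controllable linearization suffice for an exponentially small error. For normal trajectories we determine the optimal error on this grid. It is $\exp(-(S/n+o(1))/h)$, where $n$ is the state dimension and $S$ is the least entropy of the relaxed control over a sampling interval. The results apply to the Duffing and Lorenz systems.

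---

Valves, gears and power converters offer only a few input values, and a controller has to imitate everything in between by switching. The same restriction can be imposed on purpose. In the QuaSiModO framework of Peitz and Bieker [1], the control set is replaced by $m$ of its points, so that only $m$ autonomous systems have to be learned from data. In both situations one needs to know how much accuracy is lost when the input may change only at the nodes of a given grid of width $h$.

The main theorem of [1] (Theorem 2.5, in the quantitative form given by its proof) assigns to every trajectory $y$ a quantized trajectory $\bar y$ with

$$\|y(t)-\bar y(t)\|\le\big(M_1+M_2(h)+\|y_0-\bar y_0\|\big)e^{L_gt},\qquad M_2(h)=(C_2+C_1T)(m-1)h. \tag{1}$$

The term $M_1$ vanishes for a suitable choice of the $m$ values. The term $M_2$ comes from the sum up rounding (SUR) of Sager, Bock and Diehl [2]. The factor $m-1$ in the underlying bound on the integrated control deviation can be lowered to order $\log m$ for SUR [3], and to a constant for other rounding rules [4, 5], but the rate remains linear in $h$. Switched bilinear systems on a grid are studied in [6]. Orders up to two are obtained for special classes in [7, 8], where the piecewise constant input is not restricted to finitely many values. Splitting schemes, whose switching pattern does not depend on the system, meet order barriers caused by Lie brackets [9].

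There are indications that much more is possible. Reachable sets of quantized systems over unbounded horizons can be lattices or can be dense [10], and one-bit quantization achieves superpolynomial accuracy for certain linear filters [11, 12]. To our knowledge, no comparable rate has been established for general nonlinear systems on a fixed horizon.

We keep the sampling instants fixed and let $h\to0$. This separation of time scales already occurs in the Lorenz experiment of [1], which uses 100 switching steps per sampling interval. We retain the order in (1) at all times, and improve the rounding term at the sampling instants as follows (Theorem 2.8).

1. **Every order.** On the equidistant grid, the term becomes $O(h^K)$ under a rank condition on Lie brackets of length at most $K$.
2. **Exponential accuracy.** On a slightly perturbed grid, it becomes $e^{-\kappa/h}$ for every $C^1$ system with controllable linearization.
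3. **The exact exponent.** For normal trajectories, the best $\kappa$ is the entropy of the relaxed control divided by the state dimension.

The grid is always fixed without knowledge of the system or the control, so only finitely many signals are available. The hypotheses are stronger than those of (1), and we show that they cannot simply be dropped.

Several ideas in the proofs have earlier sources. The words in Lemma 2.2 are variants of the semigroup identities for nilpotent groups due to Mal'cev and to Neumann and Taylor [13]. Correcting an error scale by scale with commutators recalls the Solovay–Kitaev algorithm [14]. The exponential bound is a nonlinear counterpart of second moment arguments for random partition and subset sum problems [15, 16, 17].

Section 1 describes the setting, and Section 2 contains the bounds and their proofs. The hypotheses are verified for concrete systems in Section 3, and their necessity is discussed in Section 4.

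## 1 Rounding steps

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm and its operator norm.

### 1.1 Quantization

Let $\dot y=g(y,u)$ with $y(0)=y_0\in\mathbb R^n$ and measurable $u:[0,T]\to U$. As in [1], $U$ is bounded, and $g$ is continuous and $L_g$-Lipschitz in $y$. Fix $V=\{u^1,\dots,u^m\}\subseteq U$ and put $g_j=g(\cdot,u^j)$.

Lemmas 2.1 and 2.2 of [1] provide measurable weights $\alpha_j\ge0$ with $\sum_j\alpha_j=1$ such that the *relaxed trajectory*

$$\dot x=\sum_{j=1}^m\alpha_j(t)g_j(x),\qquad x(0)=\bar y_0,$$

satisfies

$$\|y(t)-x(t)\|\le(M_1+\|y_0-\bar y_0\|)e^{L_gt}. \tag{2}$$

Here $M_1$ is $T$ times the largest distance of a velocity in $g(y(t),U)$ from $\operatorname{Conv}g(y(t),V)$.

Our subject is the passage from $x$ to a quantized trajectory. For this step, $\alpha$ may be any measurable family of weights for which $x$ exists on $[0,T]$. Throughout, the fields $g_j$ and an observable $f:\mathbb R^n\to\mathbb R^q$ are of class $C^1$. The full state corresponds to $f=\mathrm{id}$.

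### 1.2 Switching

The sampling instants are $t_i=i\Delta t$, with $T=p\Delta t$, and $I_i=[t_{i-1},t_i]$. Each $I_i$ is divided into $N$ cells, and $h=\Delta t/N$. We consider two grids.

- The *equidistant grid* has the nodes $s_k=kh$.
- The *perturbed grid* has the nodes $s_k=kh+h^{3/2}\bar\xi_k$, except that the sampling instants are not moved. The $\xi_k$ are independent standard Gaussian variables, and $\bar\xi_k$ is $\xi_k$ clipped to $[-h^{-1/4},h^{-1/4}]$.

Every cell of the perturbed grid has length $h(1+O(h^{1/4}))$. With probability tending to one, no variable is clipped.

A *grid control* takes one value of $V$ on each cell. Let $\omega_j(t)\in\{0,1\}$ indicate that $u^j$ is applied, and let $\bar y$ be the trajectory starting at $\bar y_0$. We define the *discrepancy* of $\omega$ and the *best sampled error* by

$$\rho(\omega)=\max_t\Big\|\int_0^t(\omega-\alpha)\,ds\Big\|,\qquad
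E_h(A)=\min_{\rho(\omega)\le Ah}\ \max_{1\le i\le p}\|f(\bar y(t_i))-f(x(t_i))\|.$$

The minimum is over grid controls, with $\min\emptyset=\infty$. On the equidistant grid, SUR yields $\rho\le(m-1)h$ by [2], and hence $E_h(m-1)=O(h)$.

### 1.3 Controllability

Let $M(t,s)$ be the transition matrix of $\dot v=\sum_j\alpha_jDg_j(x)v$. For a vector field $X$ and $t\in I_i$, set

$$\hat X(t)=Df(x(t_i))\,M(t_i,t)\,X(x(t)),\qquad b_j=\hat g_j.$$

Thus $\hat X(t)$ is the first-order effect of a displacement along $X$ on the next observation.

The *brackets of level 1* are the fields $g_j-g_l$. For smooth fields, the *brackets of level $k+1$* are $[g_j,X]=DX\,g_j-Dg_j\,X$, with $X$ of level $k$. The indices used to form $X$ are its *letters*. Let $Z_X$ be the set of times at which $\alpha_j>0$ for all letters $j$ of $X$.

**Definition 1.1.** The relaxed trajectory is

- *controllable at level $k$* if, for every $i$ and every $\lambda\in\mathbb R^q\setminus\{0\}$, there is a bracket $X$ of level $k$ with $\lambda^\top\hat X\ne0$ on a subset of $Z_X\cap I_i$ of positive measure;
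- *normal* if $\lambda^\top(b_j-b_l)\neq0$ almost everywhere, for all $\lambda\ne0$ and $j\ne l$.

The second notion is modeled on normality in time-optimal control [18]. Controllability at level 1 means that the Gramians

$$\mathcal G_i=\int_{I_i}\sum_{j,l}\alpha_j\alpha_l\,(b_j-b_l)(b_j-b_l)^\top dt$$

are positive definite. It implies that the *entropies*

$$S_i=\int_{I_i}H(\alpha(t))\,dt,\qquad H(a)=-\sum_ja_j\log a_j,$$

are positive. Conversely, a normal trajectory with all $S_i>0$ is controllable at level 1.

## 2 Performance guarantees

Until Theorem 2.8 we work on one sampling interval, written as $[0,\tau]$, and drop the index $i$. The quantized trajectory starts at a point $z$ with $|z-x(0)|\le Bh$, where $B$ is a given constant. All estimates are uniform in such $z$.

A grid control is a word $w\in\{1,\dots,m\}^N$, and its error is

$$\operatorname{err}(w)=f(\bar y(\tau))-f(x(\tau)).$$

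We cut off $f$ and the $g_j$ outside a neighborhood of the relaxed trajectory. By the following lemma, this has no effect on controls of small discrepancy.

### 2.1 Similarity of trajectories and their linearizations

**Lemma 2.1.** *Let $\bar y$ solve $\dot{\bar y}=\sum_j\omega_jg_j(\bar y)$ on $[s,\tau]$, and let $\bar M$ be the transition matrix of its linearization. Put $r=|\bar y(s)-x(s)|+\rho(\omega)$. Then, uniformly in $s$, $\omega$ and $t\in[s,\tau]$,*

$$|\bar y(t)-x(t)|\le Cr,\qquad \bar M(\tau,t)-M(\tau,t)\to0\quad\text{as }r\to0.$$

*Proof.* The functions $g_j(x(\cdot))$ are Lipschitz. Integration by parts therefore bounds $\int_s^t\sum_j(\omega_j-\alpha_j)g_j(x)$ by $C\rho(\omega)$, and Grönwall's lemma gives the first claim, as in [1, 2].

The difference $\bar M(\cdot,t)-M(\cdot,t)$ vanishes at $t$ and has the derivative

$$\sum_j\omega_jDg_j(\bar y)(\bar M-M)+\sum_j\omega_j\big(Dg_j(\bar y)-Dg_j(x)\big)M+\sum_j(\omega_j-\alpha_j)Dg_j(x)M.$$

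The second sum tends to zero uniformly. So do the integrals of the third sum, as one sees by approximating $Dg_j(x(\cdot))$ uniformly by Lipschitz functions and integrating by parts. Grönwall's lemma completes the proof. ∎

Write $\rho_0(w)$ for the discrepancy of a word on the equidistant grid, and $w^0$ for the SUR word. Since $\rho_0(w^0)\le mh$, a block of consecutive cells covering an interval $Q$ contains $\nu_j$ copies of the letter $j$ in $w^0$, where

$$\Big|\nu_j-\frac1h\int_Q\alpha_j\,dt\Big|\le2m. \tag{3}$$

Permuting the letters of $w^0$ within disjoint blocks of at most $\ell$ cells gives words with $\rho_0\le(m+\ell)h$. Both constructions below use this freedom.

### 2.2 Bounds without model error

#### 2.2.1 Equidistant grids

For a word $v$, let $\Phi_v^s$ be the map obtained by following each of its letters for time $s$. The first step is to produce brackets without running time backward.

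**Lemma 2.2.** *Let the $g_j$ be $C^\infty$, and let $X$ be a bracket of level $k$. There are words $v,v'$ of equal length in the letters of $X$ such that, uniformly in $y$,*

$$\Phi^s_{v'}(y)-\Phi^s_v(y)=s^kX(y)+O(s^{k+1}).$$

*For $k\ge2$, the word $v'$ is a permutation of $v$.*

*Proof.* Regard vector fields as derivations. For a smooth function $\varphi$, the Taylor series of $\varphi\circ\Phi_v^s$ in $s$ is $\mathsf E_v\varphi$, where $\mathsf E_v=e^{sg_{v_1}}e^{sg_{v_2}}\cdots$. It suffices to arrange that

$$\mathsf D:=\mathsf E_{v'}-\mathsf E_v=s^kX+O(s^{k+1}).$$

For $X=g_j-g_l$, take $v'=j$ and $v=l$. Suppose that $v,v'$ work for $X$, and write $\mathsf E_v=1+sY+O(s^2)$. Then

$$\begin{aligned}
\mathsf E_{vjv'}-\mathsf E_{v'jv}&=\mathsf E_{vj}\mathsf D-\mathsf D\mathsf E_{jv}=s^{k+1}[Y+g_j,X]+O(s^{k+2}),\\
\mathsf E_{v'v}-\mathsf E_{vv'}&=\mathsf D\mathsf E_v-\mathsf E_v\mathsf D=-s^{k+1}[Y,X]+O(s^{k+2}).
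\end{aligned}$$

Leading differences add under concatenation. Hence

$$\mathsf E_{vjv'v'v}-\mathsf E_{v'jvvv'}=s^{k+1}[g_j,X]+O(s^{k+2}),$$

and these two words are permutations of each other. ∎

**Proposition 2.3.** *Let the $g_j$ be $C^\infty$, and assume controllability at the levels $1,\dots,K$. There are constants $A,C$ such that, for all small $h$, some word satisfies $\rho_0(w)\le Ah$ and $|\operatorname{err}(w)|\le Ch^K$ on the equidistant grid.*

*Proof.* **Step 1: windows.** By Definition 1.1, we can successively choose brackets $X_{kr}$ of level $k$ and pairwise distinct density points $\theta_{kr}\in(0,\tau)$ of $Z_{X_{kr}}$, for $k\le K$ and $r\le q$, such that for each $k$ the vectors $a_{kr}=\hat X_{kr}(\theta_{kr})$ form a basis of $\mathbb R^q$. Define norms by

$$\Big|\sum_rc_ra_{kr}\Big|_k=\sum_r|c_r|.$$

Choose disjoint open intervals $W_{kr}\ni\theta_{kr}$ on which $|\hat X_{kr}-a_{kr}|_k\le1/4$. Let $\underline\alpha_{kr}$ be the minimum of $\alpha_j$ over the letters of $X_{kr}$. There is $\mu>0$ with $\int_{W_{kr}}\underline\alpha_{kr}\ge\mu$ for all $k,r$.

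**Step 2: slots.** Let $\ell_1$ bound the lengths of the words that Lemma 2.2 assigns to the $X_{kr}$, and put $\ell_0=\lceil2\tau(\ell_1+2m)/\mu\rceil$. Let $L_1=1$. The positive integers $L_2,\dots,L_K$ will be fixed in Step 4, independently of $h$.

Fill $W_{kr}$ with blocks of $\ell_0L_k$ cells, leaving a remainder of length $O(h)$. Blocks on which $\underline\alpha_{kr}$ has mean below $\mu/(2\tau)$ contribute at most $\mu/2$ to its integral. For small $h$, there are therefore at least $\mu/(4\ell_0L_kh)$ other blocks. By (3), each of these contains every letter of $X_{kr}$ at least $L_k\ell_1$ times in $w^0$.

Take the words $v,v'$ belonging to $X_{kr}$, and repeat each of their letters $L_k$ times. Permute each of the blocks just found so that it begins with one of these two stretched words, using the two alternately. We call these initial segments *slots*. The window $W_{kr}$ now has at least $c/(L_kh)$ slots of either kind, where $c=\mu/(10\ell_0)$ does not depend on the $L_k$.

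**Step 3: flips.** To *flip* a slot is to replace its stretched word by the other one. For $k\ge2$, this is a permutation within a block. For $k=1$, it changes one letter and alters $\rho_0$ by at most $h$.

Put $\delta_k=(L_kh)^k$. Consider a word with $\rho_0\le Ah$, where $A$ is any fixed constant, and flip a slot ending at $t\in W_{kr}$. By Lemmas 2.1 and 2.2, the state at time $t$ changes by $\pm\delta_k(X_{kr}(x(t))+o(1))$. On the segment between the old and the new state, the map to the final observation has derivative $Df(x(\tau))M(\tau,t)+o(1)$, again by Lemma 2.1. For small $h$, the error thus changes by

$$\pm\delta_k(a_{kr}+\epsilon),\qquad|\epsilon|_k\le\tfrac12. \tag{4}$$

The sign is determined by the kind of the slot.

**Step 4: descent.** Treat $k=1,\dots,K$ in this order. As long as $|\operatorname{err}|_k\ge q\delta_k$, some coordinate $c_r$ of the error has modulus at least $\delta_k$. Flip an unused slot in $W_{kr}$ whose sign is opposite to that of $c_r$. By (4), this lowers $|\operatorname{err}|_k$ by at least $\delta_k/2$.

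Initially $\rho_0\le(m+\ell_0\max_kL_k)h$, so $|\operatorname{err}|_1\le C'h$ with $C'$ independent of $h$. Level 1 therefore ends after at most $2C'$ flips. It follows inductively that all words encountered, at all levels, satisfy $\rho_0\le Ah$ with

$$A=m+\ell_0\max_kL_k+2C'+1.$$

Level $k\ge2$ starts with $|\operatorname{err}|_k\le C''\delta_{k-1}$, where $C''$ depends only on the bases. It needs at most $2C''L_{k-1}^{k-1}/(L_k^kh)$ flips. There are enough slots if we choose the $L_k$ recursively with

$$L_k^{k-1}\ge 2C''L_{k-1}^{k-1}/c.$$

After level $K$ we have $|\operatorname{err}|_K<q(L_Kh)^K$. ∎

#### 2.2.2 Perturbed grids

On the perturbed grid, $\operatorname{err}(w)/h$ is approximately Gaussian for a typical block permutation $w$ of $w^0$, and two such words have nearly independent errors. We need these statements for exponentially small target sets. The next lemma provides this, because its error term is proportional to the volume of the target.

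**Lemma 2.4.** *Let $\xi$ be a standard Gaussian vector of any dimension, and let $F=\Lambda\xi+R(\xi)\in\mathbb R^d$. Assume that*

$$\gamma I\preceq\Lambda\Lambda^\top\preceq aI,\qquad|\mathbb ER|\le a,$$

*and that $R$ is $\eta$-Lipschitz with $\eta\le\sqrt\gamma/2$. Let $\varphi$ be the density of $\Lambda\xi$, and let $\Omega$ be a Borel subset of $\{|\zeta|\le\eta\}$. Then*

$$\big|\mathbb P(F\in\Omega)-\varphi(\mathbb ER)\operatorname{vol}\Omega\big|\le C\eta\operatorname{vol}\Omega. \tag{5}$$

*If $\|\cdot\|_*\le a|\cdot|$ is a seminorm with $\mathbb E\|\xi\|_*\le a$, then for every $A>0$,*

$$\mathbb P(F\in\Omega,\ \|\xi\|_*>A)\le CA^{-1}\operatorname{vol}\Omega. \tag{6}$$

*The constant $C$ depends only on $d,\gamma,a$.*

*Proof.* Write $\xi=\Lambda^+\zeta+\xi^\perp$, where $\zeta=\Lambda\xi$ and $\Lambda^+$ is the pseudoinverse. The vectors $\zeta$ and $\xi^\perp$ are independent.

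For fixed $\xi^\perp$ we have $F=\Psi(\zeta)$, where $\Psi-\mathrm{id}$ has Lipschitz constant at most $\eta'=\eta/\sqrt\gamma\le1/2$. Thus $\Psi$ is a bi-Lipschitz bijection of $\mathbb R^d$, and

$$(1+\eta')^{-d}\operatorname{vol}\Omega\le\operatorname{vol}\Psi^{-1}(\Omega)\le(1-\eta')^{-d}\operatorname{vol}\Omega.$$

Every $\zeta\in\Psi^{-1}(\Omega)$ satisfies

$$|\zeta+R(\xi^\perp)|\le\eta+\eta'|\zeta|,\qquad\text{and hence}\qquad|\zeta|\le2\eta+2|R(\xi^\perp)|.$$

The Gaussian Poincaré inequality gives $\mathbb E|R(\xi)-\mathbb ER|\le\sqrt d\,\eta$. Since $\mathbb E|\xi-\xi^\perp|\le\sqrt d$, also $\mathbb E|R(\xi^\perp)-\mathbb ER|\le2\sqrt d\,\eta$. Consequently,

$$\mathbb E\sup_{\zeta\in\Psi^{-1}(\Omega)}|\zeta+\mathbb ER|\le C\eta.$$

Now (5) follows from $\mathbb P(F\in\Omega\mid\xi^\perp)=\int_{\Psi^{-1}(\Omega)}\varphi$, because $\varphi$ is even, bounded and Lipschitz.

On the event $F\in\Omega$,

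$$\|\xi\|_*\le Y:=\|\xi^\perp\|_*+2a\gamma^{-1/2}\big(\eta+|R(\xi^\perp)|\big).$$

The variable $Y$ depends only on $\xi^\perp$. Jensen's inequality gives $\mathbb E\|\xi^\perp\|_*\le\mathbb E\|\xi\|_*$, so $\mathbb EY\le C$. As $\mathbb P(F\in\Omega\mid\xi^\perp)\le C\operatorname{vol}\Omega$, Markov's inequality yields (6). ∎

We next record how discrepancy and error depend on the perturbation. With the unit vectors $\mathbf e_j\in\mathbb R^m$, define the seminorm

$$\|\xi\|_w=h^{1/2}\max_{k<N}\Big|\sum_{l\le k}\xi_l(\mathbf e_{w_l}-\mathbf e_{w_{l+1}})\Big|.$$

Sum by parts in $\int_0^{s_k}\omega=\sum_{l\le k}(s_l-s_{l-1})\mathbf e_{w_l}$, and use that every time is within $h$ of a node. This shows that the discrepancy $\rho(w,\xi)$ on the perturbed grid satisfies

$$|\rho(w,\xi)-\rho_0(w)|\le h\big(\|\bar\xi\|_w+3\big)=O(h^{1/4}). \tag{7}$$

The inequalities of Cauchy–Schwarz and Doob give

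$$\|\xi\|_w\le\sqrt{2\tau}\,|\xi|,\qquad\mathbb E\|\xi\|_w^2\le8\tau,\qquad\mathbb E\|\bar\xi\|_w^2\le8\tau. \tag{8}$$

These bounds persist if some coordinates are replaced by zero.

Delaying the node $s_k$ prolongs the letter $w_k$ and shortens $w_{k+1}$. On the cube $\|\xi\|\le h^{-1/4}$, we therefore have

$$\begin{aligned}
\frac{\partial\operatorname{err}(w)}{\partial\xi_k}
&=h^{3/2}Df(\bar y(\tau))\bar M(\tau,s_k)(g_{w_k}-g_{w_{k+1}})(\bar y(s_k))\\
&=h^{3/2}\big((b_{w_k}-b_{w_{k+1}})(kh)+o(1)\big).
\end{aligned} \tag{9}$$

By (7) and Lemma 2.1, the term $o(1)$ is uniform in $k$, in $\xi$, and over any family of words on which $\rho_0\to0$ uniformly.

Now fix $\ell\ge2$. Divide the cells into $\lfloor N/\ell\rfloor$ blocks of $\ell$ consecutive cells and a remainder. Let $\mathcal W$ be the set of words obtained from $w^0$ by permutations within the blocks. A node $k$ is *inner* if the cells $k$ and $k+1$ lie in the same block. In that case, let $\theta_k$ be the unperturbed left endpoint of this block. Let $\Lambda_w$ be the matrix with the columns

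$$h^{1/2}(b_{w_k}-b_{w_{k+1}})(\theta_k),\qquad k\text{ inner}.$$

Its norm is at most $C_0=2\sqrt\tau\max_{j,t}|b_j(t)|$.

Let $\gamma_0$ be half the least eigenvalue of $\mathcal G$, and put

$$\mathcal W_0=\{w\in\mathcal W:\Lambda_w\Lambda_w^\top\succeq\gamma_0I\}.$$

A pair $(w,w')\in\mathcal W_0^2$ is *$\gamma$-degenerate* if

$$|\Lambda_w^\top\lambda-\Lambda_{w'}^\top\lambda'|^2<\gamma\quad\text{for some unit vector }(\lambda,\lambda')\in\mathbb R^{2q}.$$

In particular, every pair $(w,w)$ is degenerate.

**Lemma 2.5.** *Assume controllability at level 1. There are $\ell$ and $\gamma,\kappa>0$ such that, as $h\to0$:*

1. *$\#\mathcal W_0/\#\mathcal W\to1$;*
2. *the fraction of pairs in $\mathcal W^2$ with $|\Lambda_w\Lambda_{w'}^\top|>h^{1/4}$ tends to zero;*
3. *at most $e^{-\kappa/h}(\#\mathcal W)^2$ pairs are $\gamma$-degenerate.*

*If the trajectory is normal, any $\kappa\in(0,S)$ can be achieved.*

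*Proof.* Draw $w,w'$ independently and uniformly from $\mathcal W$. Different blocks are independent, and the letters in one block are exchangeable. Hence $\mathbb E\Lambda_w=0$ and $\mathbb E\Lambda_w\Lambda_{w'}^\top=0$.

At an inner node of a block with letter counts $\nu_j$, a transition from $j$ to $l\ne j$ has probability $\nu_j\nu_l/(\ell(\ell-1))$. By (3), and since the block means of $\alpha$ converge to $\alpha$ in $L^1$,

$$\mathbb E\Lambda_w\Lambda_w^\top=\sum_{\text{blocks}}\ell h\sum_{j,l}\frac{\nu_j\nu_l}{\ell^2}(b_j-b_l)(b_j-b_l)^\top=\mathcal G+O(1/\ell)+o(1).$$

Fix $\ell$ so large that the term $O(1/\ell)$ has norm at most $\gamma_0/2$.

The entries of $\Lambda_w\Lambda_w^\top$ and $\Lambda_w\Lambda_{w'}^\top$ are sums of $O(1/h)$ independent terms of size $O(h)$. By Hoeffding's inequality, either matrix deviates from its mean by more than $s$ with probability at most $Ce^{-cs^2/h}$. This proves claims 1 and 2. It also proves claim 3 with $\gamma=\gamma_0/2$ and some $\kappa>0$, since a degenerate pair then has $|\Lambda_w\Lambda_{w'}^\top|>\gamma_0/2$.

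Assume now normality. Let $0<\kappa<S$ and $\epsilon=(S-\kappa)/3$. A block admits at least $(\ell+1)^{-m}e^{\ell H(\nu/\ell)}$ arrangements. By (3) and the continuity and concavity of $H$,

$$\#\mathcal W\ge e^{(S-\epsilon)/h} \tag{10}$$

for large $\ell$ and small $h$. Enlarging $\ell$ and choosing $\beta>0$ small, we also have

$$m^{2\beta N+N/\ell}\sum_{r\le2\beta N}\binom Nr\le e^{\epsilon/h}. \tag{11}$$

There is $\sigma>0$ such that, for every unit vector $\lambda'$, the set

$$\Big\{t:\min_{j\ne l}|\lambda'^\top(b_j-b_l)(t)|\le3\sigma\Big\}$$

has measure at most $\beta\tau$. Otherwise, a limit point of offending vectors as $\sigma\to0$ would violate normality. By uniform continuity of the $b_j$, for small $h$ all but $\beta N$ inner nodes satisfy

$$|\lambda'^\top(b_j-b_l)(\theta_k)|>2\sigma\quad\text{for all }j\ne l. \tag{12}$$

Put $c_1=\sqrt{\gamma_0}/(2C_0+2\sqrt{\gamma_0})$ and $\gamma=\frac14\min\{\gamma_0,\,c_1^2\sigma^2\beta\tau\}$. If $(\lambda,\lambda')$ witnesses degeneracy, then

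$$\sqrt{\gamma_0}\,(1-|\lambda'|)\le|\Lambda_w^\top\lambda|\le\sqrt\gamma+C_0|\lambda'|,$$

so $|\lambda'|\ge c_1$. Rescale to $|\lambda'|=1$. Then move $(\lambda,\lambda')$ to a sufficiently fine finite net of the compact set $\{|\lambda|\le1/c_1,\ |\lambda'|=1\}$. The net can be chosen independently of $h$, and we obtain

$$|\Lambda_w^\top\lambda-\Lambda_{w'}^\top\lambda'|^2\le4\gamma/c_1^2\le\sigma^2\beta\tau.$$

Hence all but $\beta N$ inner nodes satisfy

$$\big|\lambda^\top(b_{w_k}-b_{w_{k+1}})(\theta_k)-\lambda'^\top(b_{w'_k}-b_{w'_{k+1}})(\theta_k)\big|\le\sigma. \tag{13}$$

Fix $w$ and the net point. At a node where (12) and (13) both hold, $w'_k$ determines $w'_{k+1}$. Thus $w'$ is determined by the first letters of the blocks, a set of at most $2\beta N$ exceptional nodes, and the letters following these nodes. By (11), each $w$ has at most $Ce^{\epsilon/h}$ degenerate partners. Together with (10), this gives claim 3. ∎

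**Proposition 2.6.** *Assume controllability at level 1. Let $\kappa$ be as in Lemma 2.5, and let $0<\kappa'<\kappa$. For every $\delta>0$ there is $A$ such that, for all small $h$, with probability at least $1-\delta$ some word satisfies*

$$\rho(w,\xi)\le Ah\qquad\text{and}\qquad|\operatorname{err}(w)|\le e^{-\kappa'/(qh)}.$$

*Proof.* **Step 1: conditioning.** Let $\xi^{\mathrm o}$ collect the variables at the nodes that are not inner. By (8) and Markov's inequality, there is $A_1$ such that, with probability at least $1-\delta/3$, at least three quarters of the words in $\mathcal W$ satisfy $\|\bar\xi^{\mathrm o}\|_w\le A_1$.

Fix such a $\xi^{\mathrm o}$, and let $\mathcal W_1$ consist of the words in $\mathcal W_0$ that satisfy this bound. For small $h$, we have $\#\mathcal W_1\ge\#\mathcal W/2$. From now on, $\xi$ denotes the inner variables only. All estimates are uniform in the fixed $\xi^{\mathrm o}$.

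**Step 2: one word.** For $w\in\mathcal W_1$, put

$$R_w(\xi)=h^{-1}\operatorname{err}(w)-\Lambda_w\bar\xi,\qquad F_w=\Lambda_w\xi+R_w(\xi).$$

If no variable is clipped, then $F_w=\operatorname{err}(w)/h$.

On the cube, each of the $O(1/h)$ partial derivatives of $R_w$ is $o(h^{1/2})$ by (9). Since clipping is 1-Lipschitz, $R_w$ has global Lipschitz constant $o(1)$, uniformly in $w$. Moreover, $\mathbb ER_w=\mathbb E\operatorname{err}(w)/h$ is bounded uniformly in $w$ and $h$, by Lemma 2.1, (7) and (8).

Let $\Omega\subset\mathbb R^q$ be the centered ball of radius $e^{-\kappa'/(qh)}$. Its volume $\upsilon$ is a constant multiple of $e^{-\kappa'/h}$. With $\varphi_w$ the density of $\Lambda_w\xi$, (5) gives

$$\pi_w:=\mathbb P(F_w\in\Omega)=(1+o(1))\,\varphi_w(\mathbb ER_w)\,\upsilon,\qquad c\upsilon\le\pi_w\le C\upsilon.$$

**Step 3: two words.** Let $Z$ count the $w\in\mathcal W_1$ with $F_w\in\Omega$. Then $\mathbb EZ\ge c\upsilon\,\#\mathcal W/2$. To estimate $\mathbb EZ^2$, we distinguish three kinds of pairs.

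- For a degenerate pair, the joint probability is at most $C\upsilon$. These pairs contribute at most $C\upsilon e^{-\kappa/h}(\#\mathcal W)^2$, which is $o((\mathbb EZ)^2)$ because $\kappa'<\kappa$.
- For a nondegenerate pair, Lemma 2.4 applies to $(F_w,F_{w'})$ and $\Omega\times\Omega$. If $|\Lambda_w\Lambda_{w'}^\top|\le h^{1/4}$, the covariance matrix is block diagonal up to $o(1)$. The joint probability is then $(1+o(1))\pi_w\pi_{w'}$.
- Each remaining pair has joint probability at most $C\upsilon^2$ by (5), and there are $o((\#\mathcal W)^2)$ such pairs.

Hence $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$. By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability $1-o(1)$.

**Step 4: the discrepancy.** Let $Z'$ count the $w\in\mathcal W_1$ with $F_w\in\Omega$ and $\|\xi\|_w>A_2$. By (6) and (8), $\mathbb EZ'\le C\,\mathbb EZ/A_2$. For large $A_2$, we thus have $Z'<\mathbb EZ/2$ with probability at least $1-\delta/3$.

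Altogether, with probability at least $1-2\delta/3-o(1)$, no variable is clipped and $Z>Z'$. A word counted by $Z$ but not by $Z'$ has the required error. By (7), its discrepancy is at most $(m+\ell+A_1+A_2+3)h$. ∎

A first moment argument gives the matching lower bound.

**Proposition 2.7.** *Let the trajectory be normal with $S>0$, and let $z=x(0)$. Let $\kappa>S$ and $r_h\to0$. With probability tending to one, no word satisfies both $\rho(w,\xi)\le r_h$ and $|\operatorname{err}(w)|\le e^{-\kappa/(qh)}$.*

*Proof.* By (7), all candidates belong to the deterministic set

$$\mathcal V=\{w:\rho_0(w)\le r_h+Ch^{1/4}\}.$$

Divide $[0,\tau]$ into a fixed number of equal parts, and let $\tilde\alpha$ be the corresponding piecewise mean of $\alpha$. On each part, the letter frequencies of a word in $\mathcal V$ are $\tilde\alpha+o(1)$. There are polynomially many frequency vectors, and at most $e^{N'H(a)}$ words of length $N'$ have frequency vector $a$. Thus $\limsup h\log\#\mathcal V\le\int H(\tilde\alpha)\,dt$. Refining the division, we obtain

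$$\#\mathcal V\le e^{(S+o(1))/h}. \tag{14}$$

The set of times at which $\alpha$ is not a unit vector has positive measure. Choose distinct density points $\theta_1,\dots,\theta_q\in(0,\tau)$ of this set such that every matrix with the columns

$$(b_{j_r}-b_{l_r})(\theta_r),\qquad j_r\ne l_r,\quad r=1,\dots,q,$$

is invertible. By normality, each successive choice only has to avoid finitely many null sets. Let $\sigma>0$ bound the singular values of these matrices from below.

Take small disjoint open intervals $W_r\ni\theta_r$. For every $j$, the mean of $\alpha_j$ over $W_r$ is less than one. For small $h$, every $w\in\mathcal V$ must therefore switch at some node in each $W_r$. Select one such node for each $r$, and condition on all other variables.

Consider $h^{-3/2}\operatorname{err}(w)$ as a function of the $q$ selected variables on their cube. By (9), if the $W_r$ and $h$ are small, its Jacobian stays within $\sigma/2$ of one of the matrices above. The part of the cube where $|\operatorname{err}(w)|\le\varepsilon$ thus has diameter at most $4\varepsilon h^{-3/2}/\sigma$, and probability at most $C(\varepsilon h^{-3/2})^q$.

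Take $\varepsilon=e^{-\kappa/(qh)}$, sum over $\mathcal V$ using (14), and add the probability of clipping. The total tends to zero. ∎

#### 2.2.3 The approximation theorem

We return to the whole horizon $[0,T]$.

**Theorem 2.8.** *Let $f,g_1,\dots,g_m$ be $C^1$, let $\alpha$ be measurable, and let the relaxed trajectory be controllable at level 1.*

**(a)** *If the $g_j$ are $C^\infty$ and the trajectory is controllable at the levels $1,\dots,K$, then there are $A,C$ such that, on the equidistant grid and for all small $h$,*

$$E_h(A)\le Ch^K.$$

**(b)** *There is $\kappa>0$ such that, on the perturbed grid,*

$$\lim_{A\to\infty}\ \liminf_{h\to0}\ \mathbb P\big(E_h(A)\le e^{-\kappa/h}\big)=1.$$

**(c)** *If the trajectory is normal, then (b) holds for every*

$$\kappa<\kappa^*:=\frac1q\min_{1\le i\le p}\int_{I_i}H(\alpha(t))\,dt.$$

*If, in addition, $f=\mathrm{id}$ or $p=1$, this exponent is exact: whenever $A_h\to\infty$ and $hA_h\to0$,*

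$$-h\log E_h(A_h)\longrightarrow\kappa^*\quad\text{in probability}.$$

*Proof.* We construct the control one sampling interval at a time. If the part constructed up to $t_{i-1}$ has discrepancy $O(h)$, then $|\bar y(t_{i-1})-x(t_{i-1})|\le B_ih$ by Lemma 2.1. Proposition 2.3 continues the control to $t_i$, and the discrepancy bounds add. This proves (a).

On the perturbed grid, use Proposition 2.6 with $\delta/p$ in place of $\delta$, and always select the lexicographically first suitable word. The state $\bar y(t_{i-1})$ is then independent of the perturbations in $I_i$, so the proposition applies conditionally. This proves (b). The last assertion of Lemma 2.5 gives the first claim of (c).

For $p=1$, the converse is Proposition 2.7. For $f=\mathrm{id}$, choose $i$ with minimal $S_i$. Suppose that a grid control has discrepancy at most $hA_h$ and errors at most $\varepsilon$ at $t_{i-1}$ and $t_i$. Its restriction to $I_i$ has discrepancy at most $2hA_h$. When started exactly at $x(t_{i-1})$, this restriction has error at most $C\varepsilon$ by Grönwall's lemma. For $\varepsilon=e^{-\kappa/h}$ with $\kappa>\kappa^*$, Proposition 2.7 excludes this with probability tending to one. ∎

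Combining the theorem with (2) and Lemma 2.1 gives the improvement of (1).

**Corollary 2.9.** *In the setting of Section 1.1, let $f=\mathrm{id}$ and assume controllability at level 1. For every $\delta>0$ there is $C$ such that, for small $h$ and with probability at least $1-\delta$, a control on the perturbed grid satisfies*

$$\|y(t)-\bar y(t)\|\le(M_1+\|y_0-\bar y_0\|)e^{L_gt}+
\begin{cases}Ch,&t\in[0,T],\\ e^{-\kappa/h},&t\in\{t_1,\dots,t_p\}.\end{cases}$$

*Under the hypotheses of Theorem 2.8(a), the same holds deterministically on the equidistant grid, with $Ch^K$ in place of $e^{-\kappa/h}$.*

**Remark 2.10.** The proofs allow a different observable on each interval. For an arbitrary $C^1$ system and an arbitrary $\alpha$, take on $I_i$ the orthogonal projection onto the range of the full-state Gramian $\mathcal G_i$, and use SUR if this range is trivial. Controllability at level 1 is then automatic. So, with no controllability assumption, the sampled rounding error can be made exponentially small in all directions of this range, and it remains $O(h)$ in the others.

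**Remark 2.11.** Let $f=\mathrm{id}$. On an interval where $\alpha$ is a constant unit vector, as for a saturated input, no rounding is needed. The incoming error grows by at most a constant factor. Such intervals may be omitted from Definition 1.1 and from the minimum defining $\kappa^*$.

### 2.3 Bound with model error

Let $J=\sum_{i=1}^pP(y(t_i))$, where $P=P^r\circ f$ and both $P$ and $P^r$ are $L_P$-Lipschitz. Suppose that a surrogate model predicts $f(\bar y(t_i))$ for every grid control with error at most $E_{\mathsf{model}}(t_i)$.

**Corollary 2.12.** *Let $u^*$ solve the continuous control problem, let $\alpha$ be associated with it as in Section 1.1, and let $\bar y_0=y_0$. If $u^r$ minimizes the surrogate objective over all grid controls, then*

$$J(u^r)-J(u^*)\le L_PM_1\sum_{i=1}^pe^{L_gt_i}+pL_PE_h(A)+2L_P\sum_{i=1}^pE_{\mathsf{model}}(t_i).$$

*Proof.* Let $\bar u$ attain $E_h(A)$. By (2), the first two terms bound $|J(\bar u)-J(u^*)|$. The surrogate objective at $u^r$ is no larger than at $\bar u$. At each of these controls, it differs from $J$ by at most $L_P\sum_iE_{\mathsf{model}}(t_i)$. ∎

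This is the argument behind the bound (E1) of [1], with the mixed-integer term replaced as in Table 1. The estimate is one-sided because fast switching may outperform inputs that are held constant between sampling instants.

| Grid | Dynamics | Condition | Sampled rounding error |
|---|---|---|---|
| Equidistant [1, 2] | Lipschitz | none | $O(h)$ |
| Equidistant | $C^\infty$ | levels $1,\dots,K$ | $O(h^K)$ |
| Perturbed | $C^1$ | level 1 | at most $e^{-\kappa/h}$ |
| Perturbed | $C^1$ | level 1, normal, $f=\mathrm{id}$ | $e^{-(\kappa^*+o(1))/h}$, optimal |

*Table 1: Bounds on the rounding error at the sampling instants.*

## 3 Results for concrete systems

In model predictive control, the continuous input is constant on each sampling interval. The conditions of all levels then follow from a single one.

**Lemma 3.1.** *Let the $g_j$ be $C^\infty$, and let $\alpha$ be constant on each $I_i$. Suppose that, for every $i$ and $\lambda\ne0$, one of the functions $\lambda^\top(b_j-b_l)$ with $\alpha_j\alpha_l>0$ is not a polynomial on $I_i$. Then the trajectory is controllable at every level.*

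*Proof.* We have $\frac d{dt}\hat X=\sum_j\alpha_j\widehat{[g_j,X]}$. If level $k$ fails for $i$ and $\lambda$, then the derivatives of order $k-1$ of all these functions vanish on $I_i$. ∎

**Proposition 3.2.** *Let $g(y,u)=g^{\mathsf d}(y)+G(y)u$ be real analytic, let $U=\operatorname{Conv}V$ have nonempty interior, and let $f=\mathrm{id}$. Suppose that at some equilibrium the linearization $(\mathsf A,\mathsf B)$ is controllable and $\mathsf A$ is invertible. Represent the input $u_i\in U$ on $I_i$ by constant weights with $\sum_j\alpha_ju^j=u_i$.*

*Then, for almost every $(\bar y_0,u_1,\dots,u_p)$ for which the trajectory exists, it is controllable at every level. If $m=2$, it is also normal.*

*Proof.* Let $\operatorname{ad}=[g(\cdot,u),\cdot\,]$ act on $G$ column by column. The matrix

$$(\operatorname{ad}^kG,\dots,\operatorname{ad}^{k+n-1}G)(y)$$

is analytic in $(y,u)$. At the equilibrium it equals $((-\mathsf A)^k\mathsf B,\dots,(-\mathsf A)^{k+n-1}\mathsf B)$, which has rank $n$. Outside a null set, it therefore has rank $n$ for all $k$. For fixed inputs, the flow is a diffeomorphism onto its image. By Fubini's theorem, $(x(t_{i-1}),u_i)$ avoids the null set for almost all data.

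Almost every $u_i$ lies in no proper affine subspace spanned by points of $V$. The differences of the values with positive weight then span the input space. If all functions in Lemma 3.1 were polynomials for some $\lambda$, the same would hold for $\lambda^\top\hat G$. The row vector $\lambda^\top M(t_i,t_{i-1})$ would then annihilate the above matrix for large $k$, which forces $\lambda=0$. So Lemma 3.1 applies.

For $m=2$ and $\lambda\ne0$, the function $\lambda^\top(b_1-b_2)$ is analytic and not identically zero on each $I_i$. This gives normality. ∎

### 3.1 Duffing oscillator

The example used in [1] to test the error bounds is

$$\dot y_1=y_2,\qquad\dot y_2=y_1-y_1^3+u,\qquad V=\{-4,4\}.$$

For $f=\mathrm{id}$ and $\lambda\ne0$, the function $\phi=\lambda^\top(b_1-b_2)$ is a nontrivial solution of $\ddot\phi=(1-3x_1^2)\phi$ on each $I_i$. Its zeros are isolated, so *every* trajectory is normal. If $|u|<4$ on a subset of positive measure of each $I_i$, Theorem 2.8(c) gives

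$$\kappa^*=\frac12\min_i\int_{I_i}H\Big(\frac{4-u}8,\frac{4+u}8\Big)\,dt.$$

For $u\equiv0$, the optimal error with $N$ perturbed cells per interval is $2^{-(1/2+o(1))N}$, whereas (1) gives $O(1/N)$.

Now let $u\in(-4,4)$ be constant on $I_i$, and suppose that $\phi$ is a polynomial. The solution with this constant input exists for all time and is analytic, so $1-3x_1^2=\ddot\phi/\phi\to0$ as $t\to\infty$. Then $x_1\to\pm1/\sqrt3$ and $\ddot x_1\to u\pm2/(3\sqrt3)$, and the latter limit must vanish. Hence the equidistant grid gives every order, from every initial state, whenever all $|u_i|\ne2/(3\sqrt3)$.

### 3.2 Lorenz system

The control-affine Lorenz system in [1] has the parameters $10$, $28$ and $8/3$. The input enters the second equation, and $V=\{-50,50\}$. At the equilibrium $(c,c,27)$ with $c=\sqrt{72}$ and $u=0$,

$$\mathsf A=\begin{pmatrix}-10&10&0\\1&-1&-c\\c&c&-8/3\end{pmatrix},\qquad
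\mathsf B=\begin{pmatrix}0\\1\\0\end{pmatrix}.$$

We find $\det\mathsf A=-1440$ and $\det(\mathsf B,\mathsf{AB},\mathsf A^2\mathsf B)=-520c/3$. By Proposition 3.2, all parts of Theorem 2.8 apply for almost every initial state and input sequence, with $\kappa^*=\frac13\min_iS_i$.

## 4 Discussion of the advantages and limitations

**Advantages.** The gain in accuracy requires no additional control values and no additional nodes. For normal trajectories, the guaranteed exponent depends on the dimension of the observable rather than that of the state. The proof of Theorem 2.8(a) is an algorithm: once the windows are chosen, it needs $O(N)$ simulations per sampling interval.

**Limitations.** The following examples show why the restrictions in Theorem 2.8 are present. In all of them, $p=1$, $T=1$, $\bar y_0=0$ and $\alpha\equiv(\frac12,\frac12)$.

**Example 4.1 (Intermediate times and controllability).** Let $\dot y_1=u$, $\dot y_2=y_1^2$ and $V=\{-1,1\}$, so that $x\equiv0$. Any grid with $N$ cells has a cell of length at least $h$. Hence $\max_t|\bar y_1(t)|\ge h/2$, and the uniform order in (1) cannot be improved.

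For $f=\mathrm{id}$, the trajectory is not controllable at level 1. A cell of length $s$ increases $\bar y_2$ by at least $s^3/12$. By convexity, $\bar y_2(1)\ge h^2/12$ on every grid, so exponential accuracy is impossible.

The other two examples use the system

$$\dot y_1=1,\qquad\dot y_2=\Gamma'(y_1)u,\qquad V=\{0,1\},\qquad f(y)=y_2. \tag{15}$$

It is controllable at level $k$ exactly when $\Gamma^{(k)}\not\equiv0$ on $[0,1]$. The attainable outputs are the subset sums of the increments $\Gamma(s_k)-\Gamma(s_{k-1})$, and the target is $(\Gamma(1)-\Gamma(0))/2$.

**Example 4.2 (The order $K$ is sharp).** For $\Gamma(t)=t^K$, the levels $1,\dots,K$ hold. On the equidistant grid, all outputs lie in $h^K\mathbb Z$. For odd $N$, the error is therefore at least $h^K/2$.

**Example 4.3 (Randomness is needed).** Fix any deterministic sequence of grids whose cells have length at least $h/2$, for instance the equidistant ones. Let $\psi(N)>0$ decay faster than every power of $1/N$. We construct a smooth system (15), normal and controllable at all levels, whose error is at least $\psi(N)$ for infinitely many $N$.

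Let $\chi$ be smooth, supported in $(-\frac14,\frac14)$ and equal to one near zero. Start with $\Gamma_0(t)=e^t$. Given $\Gamma_{d-1}$, take a large $N_d$, put $\epsilon=4\psi(N_d)$, and use the nodes of that grid to define

$$\Gamma_d(t)=\Gamma_{d-1}(t)+\sum_kc_k\,\chi\big(N_d(t-s_k)\big).$$

Choose $|c_k|\le\epsilon$ so that all $\Gamma_d(s_k)$ are multiples of $\epsilon$ and $\Gamma_d(1)-\Gamma_d(0)$ is an odd multiple. For $\Gamma_d$, the error on this grid is at least $\epsilon/2=2\psi(N_d)$. If $N_d$ is large enough, then

$$\|\Gamma_d-\Gamma_{d-1}\|_{C^d}\le2^{-d}\min\{\tfrac12,\psi(N_1),\dots,\psi(N_{d-1})\}.$$

The limit $\Gamma$ is smooth, with $\Gamma'\ge\frac12$ on $[0,1]$ and $\Gamma^{(k)}(0)=1$ for all $k\ge1$. The system is therefore normal and controllable at all levels. The modifications after step $d$ change any error by at most $\psi(N_d)$, which proves the claim.

Thus convergence of every order is the best general statement for such deterministic grids. On the perturbed grid, the same system has the error $2^{-(1+o(1))N}$.

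There are also practical limitations. The results are asymptotic for fixed $\Delta t$, and the constants and the threshold for $h$ depend on the trajectory. The words depend on the system, so their accuracy can be exploited only down to the model error. Finally, the exponential bound is an existence statement, and we give no efficient method for finding the corresponding word.

## 5 Conclusion

The first-order rounding term in the theorem of Peitz and Bieker is unavoidable between sampling instants. At the instants themselves, it can be reduced to any order on equidistant grids under a bracket condition. On slightly perturbed grids, it can be made exponentially small as soon as the linearization is controllable. For normal trajectories, the optimal exponent is the entropy of the relaxed control per state dimension. It remains open whether exponential accuracy can be reached efficiently, and whether it holds on the equidistant grid for specific systems such as those of Section 3.
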